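# Consistent Knot Detection With Normalized Trend Filtering, and a Barrier at Degree Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trend filtering extends the fused LASSO to splines, and it inherits the tendency to report false change points. We determine the degrees for which fixed weights in the penalty remove this defect. We introduce normalized trend filtering and prove that, in every degree and for all signs, it recovers the knot pattern of a generic sampled spline as the noise vanishes. When the noise level is fixed and the number of samples grows, consistent weights exist if and only if the degree is at most one. For piecewise linear signals, the normalized filter finds all kinks and no false ones, and it never increases the number of kinks of its input. From degree two on, every choice of weights fails on a spline with at most two knots, for all values of the regularization parameter at once.**

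***Index Terms*—Change point detection, splines, trend filtering, fused LASSO, irrepresentable condition.**

## I. INTRODUCTION

In economics, climate research and process monitoring, a change of regime often affects the slope or the curvature of a signal while its level stays continuous. Such signals are modeled as splines, and their change points are the knots. The standard convex method for fitting them is trend filtering (TF) [1]–[3]. Its piecewise constant case is the fused LASSO (FL).

FL inserts false steps between two true steps of equal sign [4]. Owrang, Malek-Mohammadi, Proutiere and Jansson [5] showed that normalizing the columns of its LASSO form restores the irrepresentable condition [6]. Their normalized FL (NFL) is therefore consistent as the noise vanishes. Concave weights serve the same purpose in [7]. For piecewise linear signals, Rojas and Wahlberg [8] explained heuristically why TF produces false kinks, and proposed restarting it on subintervals. The method of [9] modifies the path algorithm and targets signals that may jump. The screening result of [10] places an estimated kink near each true one, but does not exclude false kinks. To our knowledge, it has remained open whether one weighted TF problem can be consistent for all sign patterns in any positive degree.

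In this paper, we answer this question in every degree. We define normalized TF (NTF), which satisfies the irrepresentable condition in all degrees. We then turn to a fixed noise level and a growing number of samples, which is the regime of [4] and is not covered by [5]. There, NTF is consistent in degrees zero and one. In degree one it attains the localization rate $N^{2/3}(\log N)^{1/3}$ proved for the combinatorial methods of [11], [12]. In degree two or more, no weights are consistent, even with oracle tuning.

Several ideas come from earlier work. Our Lemma 1 replaces the concavity argument of [5] with polynomial interpolation. The decoupling of the dual problem by blocks of coordinates appears in [9], and interpolating vectors give prediction bounds for TF in [13]. Weights are used to recover positive spikes without separation in [14], and to obtain sparse piecewise linear interpolants in [15]. Our way of counting kinks follows [16].

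## II. FROM TREND FILTERING TO NORMALIZED TREND FILTERING

### A. Model

Fix $k\ge1$. We observe $y_t=m^*_t+e_t$ for $t=1,\dots,N$, where the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables and

$$m^*_t=q(t)+\sum_{i=1}^K d_i\frac{(t-s_i)_+^{k-1}}{(k-1)!}. \tag{1}$$

Here $q$ is a polynomial of degree less than $k$, the knots $s_1<\dots<s_K$ are real, and $d_i\neq0$. The spline has degree $k-1$. Define the $k$th difference operator by

$$(\mathbf Dm)_j=\sum_{l=0}^k(-1)^l\binom kl m_{j+1-l},\qquad k\le j\le N-1 .$$

For deterministic weights $w_j\ge0$ and $\lambda>0$, weighted TF is

$$\hat m=\operatorname*{argmin}_{m\in\mathbb R^N}\Big\{\tfrac12\|y-m\|_2^2+\lambda\sum_j w_j|(\mathbf Dm)_j|\Big\}. \tag{2}$$

Write $x^*=\mathbf Dm^*$ and $\hat x=\mathbf D\hat m$. An index $j$ is *active* if $\hat x_j\ne0$, and it is *positive* or *negative* according to the sign of $\hat x_j$.

A noninteger knot $s_i$ contributes to $x^*$ at the $k$ indices $\lfloor s_i\rfloor,\dots,\lfloor s_i\rfloor+k-1$. The contributions are $d_i$ times positive B-spline values. Hence, if no knot is an integer and every piece contains at least $k$ samples, the following holds.

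**(B)** The support $\mathcal S$ of $x^*$ is a union of blocks of $k$ consecutive indices, and $x^*$ has constant sign on each block.

In the *fixed noise* regime, $m^*_t=f(t/N)$ for a fixed spline $f$ on $[0,1]$, $\sigma>0$ is fixed, and $N\to\infty$. We use the signed version of the criterion in [4]. The estimate is *$\varepsilon$-correct* if every active index lies within $\varepsilon N$ of a knot of the same sign, and every knot has such an index. A sequence of weights is *consistent at fixed noise* if, for all $f$, $\sigma$ and $\varepsilon>0$, the probability that some $\lambda$ gives an $\varepsilon$-correct estimate tends to one.

### B. The Failure of Trend Filtering

The optimality conditions of (2) are

$$y-\hat m=\mathbf D^Tz,\qquad |z_j|\le\lambda w_j,\qquad z_j=\lambda w_j\operatorname{sgn}\hat x_j\ \text{ if }\hat x_j\ne0. \tag{3}$$

Both $\hat m$ and $z$ are unique and continuous in $y$. Put $T=N+k-1$ and extend $z$ by zero to $\{0,\dots,T\}$. With $\delta^2u_j=u_{j-1}-2u_j+u_{j+1}$, we have $\mathbf D\mathbf D^Tz=(-1)^k\delta^{2k}z$.

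Define $\eta$ by $\eta_j=w_j\operatorname{sgn}x_j^*$ on $\mathcal S$ and $\mathbf D\mathbf D^T\eta=0$ on $\mathcal S^c$. The LASSO form of (2) has Gram matrix $(\mathbf D\mathbf D^T)^{-1}$ before weighting, so its irrepresentable condition is

$$|\eta_j|<w_j\quad\text{for all }j\in\mathcal S^c. \tag{4}$$

Define $r$ by $r=0$ on $\mathcal S$ and $\mathbf D\mathbf D^Tr=\mathbf De$ on $\mathcal S^c$. It is a nondegenerate centered Gaussian vector on $\mathcal S^c$. If $\operatorname{sgn}\hat x=\operatorname{sgn}x^*$, then (3) forces

$$z=\lambda\eta+r. \tag{5}$$

For ordinary TF, $w\equiv1$, and so $\eta\equiv1$ in a gap between two consecutive positive blocks. Then (5) requires $r_j\le0$ in that gap. With probability at least $1/2$, no $\lambda$ recovers the pattern, however small $\sigma$ is.

### C. Normalized Trend Filtering

NTF is (2) with $w_j=w(j)$, where

$$w(x)=\left(\frac{4x(T-x)}{T^2}\right)^{k-1/2},\qquad 0\le x\le T. \tag{6}$$

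Up to a constant, $w(s)$ is the $L^2(0,T)$ distance from $(\cdot-s)_+^{k-1}$ to the polynomials of degree less than $k$. It is thus the continuous version of the column norm, although the proofs do not use this fact. For $k=1$, NTF is NFL.

**Lemma 1.** *For every $k\ge1$ and every $x^*$ satisfying (B), the weights (6) satisfy (4).*

*Proof.* Assume $\mathcal S\neq\emptyset$, since otherwise $\eta=0$. Take a maximal run of $\mathcal S^c$, and call the $k$ indices on either side of it the left and right nodes. On the run and its nodes, $\eta$ is a polynomial of degree less than $2k$. By (B), it equals $c_LH_L+c_RH_R$ with $c_L,c_R\in\{-1,0,1\}$. Here $H_L$ is the polynomial of degree less than $2k$ that equals $w$ at the left nodes and vanishes at the right nodes, and $H_R$ is defined symmetrically. It suffices to show that, on the run,

$$H_L\ge0,\qquad H_R\ge0,\qquad H_L+H_R<w. \tag{7}$$

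Put $u=x/(T-x)$ and divide all functions by $(T-x)^{2k-1}$. Polynomials of degree less than $2k$ in $x$ become such polynomials in $u$, and $w$ becomes $cu^{k-1/2}$ with $c>0$. Let $u_1<\dots<u_{2k}$ be the transformed nodes.

Suppose first that the nodes are arbitrary real points of $(0,T)$. Then $H_L$ becomes $Q(u)\prod_{i>k}(u_i-u)$, where $Q$ interpolates

$$F(u)=cu^{k-1/2}\prod_{i>k}(u_i-u)^{-1}$$

at $u_1,\dots,u_k$. By Leibniz's rule, $F,F',\dots,F^{(k-1)}$ are positive on $(0,u_{k+1})$. All coefficients in Newton's form of $Q$ are therefore positive, and $Q(u)>0$ for $u>u_k$. This proves $H_L\ge0$. The inequality extends to nodes in $[0,T]$ by continuity, and reflection gives $H_R\ge0$.

Since $\mathcal S\ne\emptyset$, after a reflection we may assume that $T$ is not a node. The transformed error $w-H_L-H_R$ equals the $2k$th derivative of $cu^{k-1/2}$ at an intermediate point, times $\prod_i(u-u_i)/(2k)!$. Both factors have sign $(-1)^k$, which proves (7). ∎

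A run of length one between two positive blocks shows that $(-1)^k\delta^{2k}w_j>0$ is necessary for (4). Concavity is thus the right condition only for $k=1$. For example, the NFL weights have a negative fourth derivative and fail for $k=2$.

## III. PERFORMANCE ANALYSIS OF NTF

### A. Vanishing Noise and Fixed Noise

Lemma 1 extends the conclusion of [5] to every degree by the usual dual argument.

**Theorem 1.** *Fix $k$, $N$ and $x^*$ satisfying (B). If $\lambda\to0$ and $\sigma/\lambda\to0$, then NTF satisfies $\Pr(\operatorname{sgn}\hat x=\operatorname{sgn}x^*)\to1$.*

*Proof.* Define $z$ by (5) and put $m=y-\mathbf D^Tz$. Then $\mathbf Dm$ vanishes on $\mathcal S^c$ and tends to $x^*$ in probability. Also $z/\lambda\to\eta$ in probability. By Lemma 1, the pair $(m,z)$ satisfies (3) with probability tending to one. ∎

Our main result shows that the degree matters once the noise does not vanish.

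**Theorem 2.** *Weights that are consistent at fixed noise exist if and only if $k\le2$. For $k\le2$, NTF with $\lambda=N^{k-1/3}(\log N)^{1/3}$ is $\varepsilon$-correct with probability tending to one, for all $f$, $\sigma$ and $\varepsilon$.*

The positive part is proved in this section and the negative part in Section IV. In Subsections B and C we take $k=2$ and the weights (6).

### B. NTF Does Not Create Kinks

Let $\theta$ be any number such that

$$\Big|\sum_{t\in J}e_t\Big|\le\theta\sqrt{|J|}\quad\text{for all intervals }J. \tag{8}$$

By a union bound, $\theta=\sigma\sqrt{6\log N}$ works with probability at least $1-1/N$. For any sequence $h$ with total variation $\operatorname{TV}_J(h)$ on $J$, summation by parts gives

$$\Big|\sum_Jh_te_t\Big|\le\theta\sqrt{|J|}\,\big(\max_J|h|+\operatorname{TV}_J(h)\big). \tag{9}$$

For a sequence $u$, let $L_b^u$ be the line through its values at $b-1$ and $b$. Let $R_b^u=L^u_{b+1}$. Since $L^u_j(\xi)-R^u_j(\xi)=(j-\xi)\delta^2u_j$,

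$$\sum_{j=b}^a(j-\xi)\,\delta^2u_j=L_b^u(\xi)-R_a^u(\xi). \tag{10}$$

**Lemma 2.** *Let $1\le b<a<b'\le N$, $I=\{b,\dots,b'\}$ and $n=|I|$. Let $\psi$ be $(\cdot-a)_+$ minus its least squares line on $I$. There are $\alpha\in(0,1)$ and $b<\xi\le(b+b')/2\le\xi'<b'$ such that every sequence $u$ satisfies*

$$u_a=\alpha L_b^u(\xi)+(1-\alpha)R_{b'}^u(\xi')+\sum_I\psi_j\,\delta^2u_j. \tag{11}$$

*If $g$ is convex on $I$, then $\sum_I\psi_jg_j\ge0$, with strict inequality if $g$ is strictly convex. Moreover,*

$$\alpha(\xi-b)\le\frac{4(b'-a)^2}{n},\qquad\Big|\sum_I\psi_je_j\Big|\le14\,\theta\min(a-b,\,b'-a)^{3/2}. \tag{12}$$

*Proof.* On $I$, the function $\psi$ is convex, nonzero and orthogonal to all lines, so its sign pattern is $+,-,+$. Hence $\psi(x)=-\alpha(x-\xi)$ for $x\le a$ and $\psi(x)=(1-\alpha)(x-\xi')$ for $x\ge a$, with $\alpha\in(0,1)$ and $b<\xi<a<\xi'<b'$. Jensen's inequality gives $\psi\le0$ at the midpoint of $I$. Continuity at $a$ gives $a=\alpha\xi+(1-\alpha)\xi'$. Applying (10) on $\{b,\dots,a\}$ and on $\{a+1,\dots,b'\}$ now yields (11).

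For convex $g$, subtract the line that meets its piecewise linear interpolant at $\xi$ and $\xi'$. The difference has weakly the same sign as $\psi$, so $\sum\psi_jg_j\ge0$. If $g$ is strictly convex, apply this to $g$ minus a small positive multiple of $\psi$.

Put $t=b'-a$. The entries of the least squares projection matrix are at most $4/n$ in modulus, so the fitted line is bounded by $4t^2/n$ on $I$. This bounds $\psi_b=\alpha(\xi-b)$. By (9), the hinge contributes at most $2\theta t^{3/2}$ to the noise sum, and the line at most $12\theta t^{3/2}$. The hinge $(a-\cdot)_+$ has the same residual, so the noise bound also holds with $t=a-b$. ∎

Put $v=\lambda w-z\ge0$ and $\gamma=144\lambda/T^4$. An index $2\le a\le N-1$ with $v_a=0$ is a *contact*. Every positive index is a contact.

We need two properties of the weights. First, the fourth derivative of $(1-s^2)^{3/2}$ is $9(1-s^2)^{-5/2}$, so

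$$\lambda\,\delta^4w_j\ge\gamma. \tag{13}$$

Second, with $l=N-b+2$, we have $w_b\ge(1-1/l)^{3/2}w_{b-1}\ge(1-2/l)w_{b-1}$. This says that $L_b^w\ge0$ on $[b,(b+N)/2]$.

If $b$ is negative, then $z_b=-\lambda w_b$ and $z_{b-1}\ge-\lambda w_{b-1}$, so $L_b^z\le-\lambda L_b^w$ to the right of $b$. Also $L_1^z=0$. Consequently,

$$L_b^z\le0\ \text{ and }\ L_b^v\ge0\ \text{ on }[b,(b+N)/2],\quad\text{if $b=1$ or $b$ is negative}. \tag{14}$$

All statements have mirror images under $j\mapsto T-j$, with $R$ in place of $L$.

For a set $A$ of integers, let $\kappa(A)$ be the largest number of pairwise nonadjacent elements of $A$. This is also the least number of pairs $\{j,j+1\}$ that cover $A$. Two adjacent second differences of equal sign describe a single kink between two samples, so $\kappa$ counts kinks.

**Theorem 3.** *Let $k=2$. For every $y\in\mathbb R^N$, every $\lambda>0$ and either choice of sign, NTF satisfies*

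$$\kappa\{j:\pm\hat x_j>0\}\le\kappa\{j:\pm(\mathbf Dy)_j\ge\gamma\}.$$

*Proof.* By symmetry, consider the plus sign. Let $a_1<\dots<a_n$ be pairwise nonadjacent positive indices. Mark $1$, $N$ and all negative indices. For each $i<n$, also mark a maximizer $b$ of $v$ over $a_i<j<a_{i+1}$. It satisfies $v_b\ge v_{b\pm1}$, so $L_b^v\ge0$ to its right and $R_b^v\ge0$ to its left.

Each $a_i$ lies strictly between two consecutive marks $b<b'$, and different $a_i$ give different intervals. By (11) and (14), $0=v_{a_i}\ge\sum\psi_j\delta^2v_j$. Thus $\delta^2v$ is not strictly convex on $\{b,\dots,b'\}$. Some $j$ with $b<j<b'$ therefore satisfies

$$0\ge\delta^4v_j=\lambda\delta^4w_j-(\mathbf Dy)_j+\hat x_j\ge\gamma-(\mathbf Dy)_j .$$

These $n$ indices are separated by marks, so they are pairwise nonadjacent. ∎

In particular, if $\|\mathbf De\|_\infty<\gamma$, then $\hat m$ has no more convex kinks and no more concave kinks than $m^*$. This requires no assumption on their sizes or spacing.

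### C. Detection of Kinks in Noise

Set $s_0=0$, $s_{K+1}=T$ and $\Delta=\min_i(s_i-s_{i-1})$. The knots may now be integers.

**Theorem 4.** *Let $k=2$. There is an absolute constant $C_0$ with the following property. Suppose that (8) holds, that $\rho$ is an integer with $1\le\rho\le\Delta/C_0$, and that*

$$C_0\frac{\theta T^4}{\Delta^2\sqrt\rho}\le\lambda\le\frac{\Delta^3\min_i|d_i|}{C_0}. \tag{15}$$

*Then the active set of NTF is the union of $K$ nonempty sets $\hat{\mathcal S}_i$. The set $\hat{\mathcal S}_i$ lies within $\Delta/8$ of $s_i$, has diameter at most $\rho$, and carries only the sign of $d_i$. Its barycenter satisfies*

$$\left|\frac{\sum_{j\in\hat{\mathcal S}_i}j\,\hat x_j}{\sum_{j\in\hat{\mathcal S}_i}\hat x_j}-s_i\right|\le\frac{C_0\lambda}{\Delta^2|d_i|}. \tag{16}$$

*For $\rho=1$, the estimate is a sampled linear spline with exactly $K$ kinks.*

*Proof.* Below, $C$ denotes absolute constants, and $C_0$ is large compared with them. By (15),

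$$\gamma\Delta^{5/2}\ge\gamma\Delta^2\sqrt\rho\ge C_0\theta,\qquad\lambda\ge C_0\theta T^{3/2}. \tag{17}$$

*Step 1: Every knot is detected.* Let $\chi$ be a fixed smooth function supported in $[-\frac14,\frac14]$, and put $\phi_j=\chi((j-s_i)/\Delta)$. Since $m^*-\hat m=\delta^2z-e$ and $|z|\le\lambda$, (9) and (17) give

$$\Big|\sum\phi_j(x_j^*-\hat x_j)\Big|=\Big|\sum z_j\delta^4\phi_j-\sum e_j\delta^2\phi_j\Big|\le C_\chi\frac{\lambda}{\Delta^3}. \tag{18}$$

Near $s_i$ we have $x_j^*=d_i(1-|j-s_i|)_+$. Take $\chi\ge0$ supported in $[-\frac1{16},\frac1{16}]$ and equal to one near zero. Then $\sum\phi_jx_j^*=d_i$. By (15), there is an active index $c_i$ with the sign of $d_i$ and $|c_i-s_i|\le\Delta/16$.

*Step 2: A curvature bound.* Put

$$g=\delta^2v+e=\lambda\delta^2w+\hat m-m^*.$$

By (13), $\delta^2g_j\ge\gamma$ wherever $\hat x_j\ge x_j^*$. Call $b$ a *left anchor* if

$$L_b^v(\xi)\ge-(\xi-b)\theta\sqrt\Delta\quad\text{for }b\le\xi\le(b+N)/2 .$$

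Suppose that $b$ is a left anchor, that $a\ge b+\Delta/4$ is a contact, and that $\hat x_j\ge x_j^*$ for $b<j<l$, where $a<l\le N$. We claim that

$$g_l\ge\mu:=\gamma\Delta^2/384. \tag{19}$$

Let $n$ and $c$ be the size and midpoint of $\{b,\dots,a\}$, and put $u=l-c\ge(n+1)/2$. The least squares line of $g$ on this set has the value

$$P=\frac{12u}{n(n^2-1)}\sum_{j=b}^a(j-\xi)g_j$$

at $l$, where $\xi=c-(n^2-1)/(12u)\in[b,c]$. Since $v_a=0$, we have $R_a^v(\xi)\le0$. By (9), (10) and $n\ge\Delta/4$, the sum is at least $-4\theta n^{3/2}$. Hence $P\ge-C\theta un^{-3/2}$.

A convex sequence lies above its least squares line to the right of the fitting interval, because its residual on that interval is zero or has sign pattern $+,-,+$. Apply this to $g_j-\gamma(j-c)^2/2$. Using $(n^2-1)/12\le u^2/3$ and (17), we obtain

$$g_l\ge P+\frac{\gamma u^2}3\ge u\Big(\frac{\gamma n}6-C\theta n^{-3/2}\Big)\ge\frac{\gamma n^2}{24}\ge\mu .$$

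*Step 3: Anchors exist.* Let $W_i=\{j:|j-s_i|\le\Delta/8\}$. In Steps 3 to 5 we assume:

**(H)** Every active index lies in a window $W_i$, $1\le i\le K$, and has the sign of $d_i$.

Put $b_0=1$ and $b'_{K+1}=N$. If $d_i<0$, let $b_i'$ and $b_i$ be the first and last active indices in $W_i$. If $d_i>0$, put

$$b_i'=\min(c_i,\lceil s_i\rceil)-1,\qquad b_i=\max(c_i,\lfloor s_i\rfloor)+1 .$$

These points lie within $\Delta/8$ of $s_i$. The inequality $\hat x_j\ge x_j^*$ can fail only at negative indices, and at $\lfloor s_i\rfloor,\lceil s_i\rceil$ with $d_i>0$. It therefore holds for $b_{i-1}<j<b'_i$. When $d_i>0$, it holds for $b_{i-1}<j<\lfloor s_i\rfloor$.

We show by induction that each $b_i$ is a left anchor. For $i=0$ or $d_i<0$, this is (14). For $d_i>0$, apply (19) with the anchor $b_{i-1}$ and the contact $c_i$. It gives $g_j\ge0$ for $c_i<j<b_i$, so

$$v_{b_i}-v_{b_i-1}=v_{c_i+1}+\sum_{c_i<j<b_i}(g_j-e_j)\ge-\theta\sqrt\Delta .$$

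As $v_{b_i}\ge0$, this proves the claim. Symmetrically, each $b_i'$ is a right anchor.

*Step 4: Contacts occur only near positive knots.* Let $a$ be a contact, and let $s_i$ be a nearest point to $a$ among $s_0,\dots,s_{K+1}$. Suppose that $d_i<0$ or $i\in\{0,K+1\}$. We derive a contradiction, using

$$w_a\ge\big(2\min(a,T-a)/T\big)^{3/2}. \tag{20}$$

If $a$ lies between two consecutive negative indices $b<b'$ of $W_i$, apply (11) to $z$. The sequence $m^*-\hat m$ is concave there. By (12) and (14), $z_a\le14\theta\min(a,T-a)^{3/2}$. This is less than $\lambda w_a$ by (17) and (20), a contradiction.

Otherwise, up to reflection, $b=b_{i-1}<a<b'=b_i'$. Put $n=b'-b+1$ and $t=b'-a$. Since $a\ge(s_{i-1}+s_i)/2$, we have $a-b\ge n/4$. Also $n\ge3\Delta/4$. Again $m^*-\hat m$ is concave on the interval. By (11), (12), the anchor property of $b$ and the mirror image of (14),

$$z_a\le\lambda\alpha L_b^w(\xi)+C\theta t^{3/2}. \tag{21}$$

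By (11), $\alpha L_b^w(\xi)$ is the value at $a$ of the cubic that equals $w$ at $b-1,b$ and vanishes at $b',b'+1$. It therefore equals $w_a\ell(a)/F(a)$, where

$$F(x)=x^{3/2}G(x),\qquad G(x)=\frac{(T-x)^{3/2}}{(b'-x)(b'+1-x)},$$

and $\ell$ is the chord of $F$ through $b-1$ and $b$.

Since $b'+1\le T$, we have $(\log G)''\ge0$ and $(\log G)'\ge1/(2(b'+1-x))$ for $x<b'$. Thus $F$ is convex, and $F''\ge F/(4n^2)$ on $[b,a]$. On that interval we also have $F(x)\ge\ell(x)\ge\ell(a)(x-b)/(a-b)$. Hence

$$F(a)-\ell(a)\ge\int_b^a(a-x)F''(x)\,dx\ge\frac{(a-b)^2}{24n^2}\,\ell(a)\ge\frac{\ell(a)}{384}.$$

The first term of (21) is therefore at most $\frac{384}{385}\lambda w_a$. Since $t\le4\min(a,T-a)$, the second is less than $\lambda w_a/385$ by (17) and (20). This contradicts $z_a=\lambda w_a$.

*Step 5: Contacts are close together.* Let $a<a'$ be contacts with the same nearest knot $s_i$, where $d_i>0$. Let $a<j<a'$. If $j\le\lfloor s_i\rfloor$, then (19), applied to $b_{i-1}$ and $a$, gives $g_j\ge\mu$. If $j\ge\lceil s_i\rceil$, its mirror image, applied to $b'_{i+1}$ and $a'$, gives the same bound. With $n=a'-a-1$,

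$$\mu n-\theta\sqrt n\le\sum_{a<j<a'}\delta^2v_j=-v_{a+1}-v_{a'-1}\le0 .$$

By (17), $n\le(\theta/\mu)^2<\rho$, and so $a'-a\le\rho$. Since $c_i$ is one of these contacts, they all lie in $W_i$. Replacing $y$ by $-y$ gives the corresponding statement for indices with $z_j=-\lambda w_j$.

*Step 6: Removing (H).* Replace $e$ by $\tau e$ with $\tau\in[0,1]$. Condition (8) remains valid.

At $\tau=0$, Theorem 3 bounds $\kappa\{\hat x>0\}$ by the number of positive $d_i$. The indices $c_i$ of Step 1 already attain this bound. Every positive index is therefore equal or adjacent to a positive $c_i$. The same holds for negative indices, so (H) holds at $\tau=0$.

The set of $\tau$ for which (H) holds is closed, because $\hat x$ is continuous. It is also open. Indeed, under (H), Steps 4 and 5 show that $z<\lambda w$ outside the positive windows and $z>-\lambda w$ outside the negative ones. These strict inequalities persist for nearby $\tau$. Hence (H) holds at $\tau=1$, and Step 5 gives the diameter bound.

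Finally, take $\chi=1$ on $[-\frac18,\frac18]$, and apply (18) to $\chi(u)$ and to $u\chi(u)$. This gives

$$\Big|\sum_{\hat{\mathcal S}_i}\hat x_j-d_i\Big|\le\frac{|d_i|}2,\qquad\Big|\sum_{\hat{\mathcal S}_i}(j-s_i)\hat x_j\Big|\le\frac{C\lambda}{\Delta^2},$$

which proves (16). ∎

### D. Proof of the Positive Part of Theorem 2

Work on the event (8) with $\theta=\sigma\sqrt{6\log N}$.

For $k=2$, we have $\Delta\asymp N$ and $|d_i|\asymp1/N$. The stated $\lambda$ satisfies (15) with $\rho\asymp N^{2/3}(\log N)^{1/3}$. By Theorem 4, every knot is detected, and every active index lies within $O(N^{2/3}(\log N)^{1/3})$ of a knot of the same sign.

For $k=1$, we have $\theta\sqrt N\ll\lambda\ll N$. Testing as in (18) with a bump of width $\varepsilon N$ gives an error $O(\lambda/N+\theta/\sqrt N)=o(1)$. So every knot is detected with its sign.

Now let $a$ be a positive index with $x_a^*\le0$. Let $b<a<b'$ be the nearest indices that are negative, satisfy $x^*_j>0$, or belong to $\{0,N\}$. Put $u=(a-b)/(b'-b)$. The sequence $z_j+\sum_{t\le j}e_t$ is convex on $[b,b']$. By (8) and $w_a^2\ge2\min(a,N-a)/N$,

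$$(1-o(1))\lambda w_a\le(1-u)z_b+uz_{b'} .$$

If $z_{b'}\le0$, then $z_b>0$, so $x_b^*>0$. Since $w_a\ge\sqrt{1-u}\,w_b$, we also get $u=o(1)$. The case $z_b\le0$ is symmetric. If $z_b,z_{b'}>0$, then both indices are upward steps of $m^*$, and $w''\le-4/N^2$ gives $(a-b)(b'-a)=o(N^2)$. In every case, $a$ is within $o(N)$ of an upward step. Negative indices are treated in the same way. ∎

Theorem 4 has two further consequences for a fixed linear spline. With $\lambda=N^{3/2}\log N$, the barycenters are accurate to $O(\sqrt N\log N)$. If $\sigma\le c_f/\sqrt{\log N}$ for a small constant $c_f$, a suitable $\lambda$ gives exactly $K$ kinks with probability at least $1-1/N$, for large $N$. This holds even though the second differences of the signal are only of order $1/N$.

The weights are needed at fixed noise as well. Take $k=2$, $w\equiv1$ and $d_i,d_{i+1}>0$, and suppose that the estimate is $\varepsilon$-correct. Apply (11) to $z$, with $b$ the last active index near $s_i$, $b'$ the first near $s_{i+1}$, and $a=\lfloor(s_i+s_{i+1})/2\rfloor$. Both lines in (11) are at least $\lambda$, and $m^*-\hat m$ is convex on $I$. Thus $\sum\psi_je_j\le0$.

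By summation by parts and Kolmogorov's inequality, moving $b,b'$ to $\lfloor s_i\rfloor,\lfloor s_{i+1}\rfloor$ changes this sum by $O_P(\sigma\sqrt\varepsilon N^{3/2})$. The new sum is a centered Gaussian with standard deviation of order $\sigma N^{3/2}$. The limiting success probability is therefore at most $1/2+o(1)$ as $\varepsilon\to0$, whatever the sizes of the kinks. This confirms the heuristic of [8]. It also conflicts with the sign consistency stated in [17], which has no condition on the signs.

## IV. THE FAILURE OF ALL WEIGHTS FROM DEGREE TWO ON

**Theorem 5.** *Let $k\ge3$ and $0<p<1$. There are $\varepsilon>0$, $C_1>0$ and a finite family $\mathcal F$ of splines of degree $k-1$, each with at most two knots, with the following property. For all $N\ge C_1$, all $\sigma\ge C_1N^{-3/2}$ and all deterministic weights $w_j\ge0$, some $f\in\mathcal F$ satisfies*

$$\Pr(\text{some }\lambda>0\text{ gives an }\varepsilon\text{-correct estimate})\le p.$$

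Since $\mathcal F$ is finite, any sequence of weights fails on one fixed $f$ for infinitely many $N$. This gives the negative part of Theorem 2.

The idea is that a narrow cluster of active indices of one sign acts on $z$ through only three moments, and the sign of the last moment is prescribed. Let

$$\Gamma(n)=\frac{\mathbf 1_{\{n\ge0\}}}{(2k-1)!}\prod_{|l|<k}(n+l),$$

so that $\delta^{2k}\Gamma$ is the indicator of $\{0\}$. For polynomials, $\|\cdot\|$ denotes the largest modulus of a coefficient.

**Lemma 3.** *Let $s$ be an integer, $0<h\le1$, $H\ge1/h$ and $W=\{j:|j-s|\le hH\}$. Suppose that $\hat x$ does not change sign on $W$, and put $\beta=H^{2k-3}\sum_W|x_j^*|(j-s)^2$. There is a polynomial*

$$\Phi(u)=u^{2k-3}(A+A'u+A''u^2) \tag{22}$$

*such that, for all integers $n=s+Hu$ with $|u|\le4$,*

$$(-1)^k\sum_{j\in W}(x_j^*-\hat x_j)\Gamma(n-j)=\Phi(u_+)+O(h\|\Phi\|+\beta). \tag{23}$$

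*The implied constant depends only on $k$. If $\hat x\ge0$ on $W$, then $(-1)^kA\le0$.*

*Proof.* Put $F_j=\Gamma(n-j)$. The discrete Taylor formula reads

$$F_j=F_s+(j-s)\frac{F_{s+1}-F_{s-1}}2+\frac{(j-s)^2}2Q_j,$$

where $Q_j$ is a convex combination of values of $\delta^2F$ on $W$. For $l=0,1,2$, the quantities $F_s$, $(F_{s+1}-F_{s-1})/2$ and $Q_j$ respectively equal

$$(-1)^lH^{2k-1-l}\left(\frac{u_+^{2k-1-l}}{(2k-1-l)!}+O(h)\right).$$

Multiply by $(-1)^k(x_j^*-\hat x_j)$ and sum over $W$. The first two terms define $A''$ and $A'$, with errors $O(h|A''|)$ and $O(h|A'|)$. In the third term, $x^*$ contributes $O(\beta)$, and $\hat x$ contributes the coefficient

$$A=-\frac{(-1)^kH^{2k-3}}{2(2k-3)!}\sum_W\hat x_j(j-s)^2 .$$

The remaining error is $O(h|A|)$, because the terms of this sum have one sign. ∎

*Proof of Theorem 5.* Implied constants depend only on $k$ and $p$. We choose $h$ small in terms of them, put $\varepsilon=h^2/2$, and then choose $C_1$ large.

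Fix sets $X_-\subset(0.1,0.3)$, $X_0\subset(0.4,0.6)$ and $X_+\subset(0.7,0.9)$, each with $2k+1$ points. With $f_\tau=(\cdot-\tau)_+^{k-1}$, let

$$\mathcal F=\{f_\tau:\tau\in X_-\cup X_+\}\cup\{f_\tau-f_{\tau+h}:\tau\in X_0\}.$$

For each $\tau$ in the three sets, let $j_\tau$ minimize $w_j$ over $|j-N\tau|\le2hN$. Let $M=\max_{\tau\in X_0}w_{j_\tau}$, attained at $\tau_0$.

*Step 1: The noise.* Put $\omega=\sigma N^{k-1/2}$ and

$$E_j=(-1)^k\sum_{t=1}^{j-k+1}\binom{j-t}{k-1}e_t,\qquad 0\le j\le T.$$

With probability at least $1-p$, the following statements hold for suitable constants.

(a) For $0\le l<k$, the $l$th differences of $E$ are $O(\omega N^{-l})$.

(b) For each $X\in\{X_-,X_0,X_+\}$, the divided difference of the values $E_{j_\tau}$ at the nodes $j_\tau/N$, $\tau\in X$, has modulus at least $c\omega$.

Statement (a) follows from Kolmogorov's inequality. The divided difference in (b) is Gaussian. Its standard deviation is at least a constant times $\omega$, because the samples between the last two nodes enter only through the last node. We work on this event, which does not depend on $\lambda$.

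By (3), $\zeta=z-E$ satisfies $(-1)^k\delta^{2k}\zeta=x^*-\hat x$. Hence

$$\zeta_n=P_0(n)+(-1)^k\sum_j(x_j^*-\hat x_j)\Gamma(n-j) \tag{24}$$

for a polynomial $P_0$ of degree less than $2k$. If the estimate is $\varepsilon$-correct, $\zeta$ is a polynomial of degree less than $2k$ on each stretch away from the knots.

Suppose that such a stretch, with polynomial $P$, contains the indices $j_\tau$ of one set $X$, and that their weights are $O(M)$. The divided difference in (b) annihilates $P$, and $|z|\le\lambda w$. Together with (a) and interpolation at these indices, this gives

$$\omega=O(\lambda M),\qquad\|P(N\,\cdot)\|=O(\lambda M). \tag{25}$$

In both applications of Lemma 3 below, $\beta=O(N^{k-2})$. This is at most $h\omega$ when $C_1$ is large.

*Step 2: One knot.* Suppose that some $\lambda$ is $\varepsilon$-correct for $f_\tau$, where $\tau\in X_-\cup X_+$. Apply Lemma 3 with $s=\lfloor N\tau\rfloor$ and $H=N$. Let $P_0$ and $P_1$ be the polynomials to the left and right of the knot. One of them covers $X_0$ and satisfies (25). Evaluating (23) for $2\le u\le4$ gives

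$$\|(P_1-P_0)(s+N\,\cdot)-\Phi\|=O(h\|\Phi\|+h\lambda M).$$

The other polynomial equals $-E$ at the $k\ge3$ end indices on its side, where $z=0$. By (a), its differences of orders $l=0,1,2$ are $O(\lambda MN^{-l})$ there. Therefore $\Phi$, $\Phi'$ and $\Phi''$ are $O(\lambda M+h\|\Phi\|)$ at a point $u$ with $0.09\le|u|\le1$.

At such a point, these three values control the three coefficients in (22). For small $h$, it follows that $\|\Phi\|=O(\lambda M)$. Both polynomials are then $O(\lambda M)$ on $[0,T]$, and (23) and (24) give $z=O(\lambda M)$ on $W$. Since $W$ contains an active index,

$$w_{j_\tau}\le C_2M \tag{26}$$

with $C_2$ independent of $h$.

If the weights violate (26) for some $\tau\in X_-\cup X_+$, then $f_\tau$ proves the theorem. We may therefore assume (26) for all such $\tau$.

*Step 3: Two knots.* Suppose that some $\lambda$ is $\varepsilon$-correct for $f_{\tau_0}-f_{\tau_0+h}$. By (26), the two outer polynomials satisfy (25). In particular, $\lambda M>0$.

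Put $s=\lfloor N\tau_0\rfloor$ and $H=\lfloor N(\tau_0+h)\rfloor-s$. Lemma 3, applied at $s$ and $s+H$, gives polynomials $\Phi_1$ and $\Phi_2$ of the form (22), with $(-1)^kA_1\le0$. Define

$$\Psi(u)=\Phi_1(u_+)+\Phi_2((u-1)_+),\qquad\|\Psi\|=\max_i\|\Phi_i\|.$$

On $|n-s|\le3H$, the outer polynomials and $E$ vary by $O(h\lambda M)$. By (24), for $n=s+Hu$ in this range,

$$z_n=\text{const}+\Psi(u)+O(h\|\Psi\|+h\lambda M).$$

All weights within $2hN$ of $N\tau_0$ are at least $M$. Thus $z\ge\lambda M$ at a positive index near $s$, and $z\le-\lambda M$ at a negative index near $s+H$. Subtracting gives

$$\Psi(1)\le-2\lambda M+O(h\|\Psi\|+h\lambda M).$$

For small $h$, this implies $\Psi\neq0$ and $\lambda M=O(\|\Psi\|)$. For $2\le u\le3$, $z$ equals the right outer polynomial plus $E$, so it varies by $O(h\lambda M)$. We conclude that

$$\Big(\max_{[2,3]}\Psi-\min_{[2,3]}\Psi\Big)+\max(\Psi(1),0)=O(h\|\Psi\|). \tag{27}$$

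We show that the left side of (27) never vanishes on the compact set of pairs $(\Phi_1,\Phi_2)$ with $\|\Psi\|=1$ and $(-1)^kA_1\le0$. Suppose that it does. Then $\Phi_1'(u)=-\Phi_2'(u-1)$ identically. This polynomial is nonzero, has degree at most $2k-2$, and has zeros of order at least $2k-4$ at both $0$ and $1$.

For $k\ge4$ this is impossible, since $4k-8>2k-2$. For $k=3$, it forces $\Phi_1'(u)=3A_1u^2(1-u)^2$ with $A_1>0$. Then $\Psi(1)=\Phi_1(1)>0$, which is again a contradiction.

The left side of (27) is therefore at least $c_k\|\Psi\|$ for some $c_k>0$. For small $h$ this contradicts (27), so no $\lambda$ is $\varepsilon$-correct on the event of Step 1. ∎

## V. CONCLUSION

Normalization restores the irrepresentable condition for generic sampled splines of every degree. At a fixed noise level, it makes trend filtering consistent for piecewise constant and piecewise linear signals, and no fixed weights can do so in a higher degree.

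The negative result concerns weights chosen before seeing the data, and a criterion that includes the signs of the knots. It does not exclude adaptive weights or pre- and post-processing. In Theorem 4, condition (15) costs a factor $(T/\Delta)^4$ in signal strength. This factor is constant for a fixed spline but grows with the number of knots, and we have not determined whether other weights can reduce it.
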